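# Link Augmentation on Confluent Trees: A Short Proof by Minimum Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

The management traffic of a data network travels to a gateway along a tree, and congestion in this tree can be relieved by buying direct links to the gateway. Bhatia, Immorlica, Kimbrel, Mirrokni, Naor and Schieber studied the case in which the network is itself a tree and every new link ends at its root. Their main theorem gives a fully polynomial-time approximation scheme (FPTAS) for finding the cheapest set of links on which all traffic can be routed confluently.

In this paper we give a simpler proof of that theorem, for trees of any degree with arbitrary non-negative sources, capacities and prices. We let every vertex choose its next hop, and we evaluate these choices by minimum cuts. One two-line identity then replaces the case analysis over the directions of flow. The same identity yields their FPTAS for maximizing throughput on a tree under a budget, where a source may be routed in part.

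## 1 Introduction

Routers send alarms, billing records and other management data to a gateway. Each router forwards all of this data to a single next hop, so the flow is *confluent*. When links become overloaded, the operator can buy tunnels that lead from selected routers straight to the gateway, and would like to pay as little as possible for them. Bhatia et al. [1] showed that this problem is weakly NP-hard on trees, and that on trees it has an FPTAS.

The difficulty is that a tunnel may attract traffic from above as well as from below. A tree edge can therefore be used in either direction or stay idle, while each vertex must send on only one edge. The dynamic program of [1] stores a signed flow for each edge and lists the combinations that are legal at a vertex. For a vertex with two children it has nine transitions, divided among three sign patterns. The extension to larger degrees is omitted there, with a warning that inserting dummy vertices does not preserve confluence. A further stage guesses the largest price paid and rescales the instance. (Our comparisons and theorem numbers refer to the February 2005 version of [1].)

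We avoid reasoning about flows on individual edges. Once each vertex has chosen its outgoing arc, confluence is automatic, and the amount that can be routed is the value of a minimum cut. A subtree meets the rest of the tree only at its top vertex, which lies on one side of the cut or the other. Two cut values therefore describe the subtree, and they combine through sums and minima alone.

### 1.1 Related work

Confluent flows in general graphs were studied by Chen et al. [3, 2], and it is standard to describe such a flow by one outgoing arc per vertex. Dressler and Strehler [4] gave an FPTAS for maximum confluent flow on graphs of bounded treewidth, with no links for sale.

Apart from [1], the closest work concerns partitioning a tree into subtrees that are each served by one supply vertex. Ito, Zhou and Nishizeki [9] gave an FPTAS for maximizing the demand served, and Kawabata and Nishizeki [10] added edge capacities. Ito, Hara, Zhou and Nishizeki [8] minimized the cost of deleting and reversing edges. The recent scheme of Nematollahi and Vaz [11] for buy-at-bulk facility location on trees uses, as [1] does, signed flows on a binary tree followed by guessing and scaling.

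Our tools are known ones. Working up the tree and keeping the best partial solution for each price is the approach of [1]. Summarizing a network by the minimum cuts between its terminals is the idea behind the mimicking networks of Hagerup et al. [6]. Thinning a list of partial solutions goes back to Ibarra and Kim [7]. Woeginger [13] treats thinning in general, and Schäfer et al. [12] apply it to flow values in series-parallel graphs. Our contribution is to combine these tools so that the case analysis of [1] is not needed.

### 1.2 Our results

Throughout, the network is a tree and all new links end at its root. In Section 2 we prove the cut identity. In Section 3 we deduce the FPTAS for minimum cost, and from it an exact algorithm for polynomially bounded integer prices. These are Theorems 5 and 4 of [1]. In Section 4 we change the pruning rule and obtain the FPTAS for the budget-constrained problem with partial routing, which is Theorem 7 of [1].

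Each algorithm makes one pass over the given tree, with no reduction to binary trees, no guessing and no rescaling. The only outside result we use is the max-flow min-cut theorem.

## 2 Preliminaries and a cut identity

Let $T=(V,E)$ be a tree with $n\ge 2$ vertices and root $r$. Each edge $e$ has capacity $c_e$ and may be used in either direction. Each vertex $v\ne r$ is a source of $s_v$ units of flow, and a new link from $v$ to $r$ of capacity $c_v$ can be bought at price $p_v$. An unavailable link is given capacity $0$. These at most $4n$ *input numbers* are non-negative rationals. We put $s_r=0$ and $s(U)=\sum_{v\in U}s_v$. A flow to $r$ is *confluent* if it leaves each vertex on at most one edge.

**Definition 1** *The network augmentation problem asks for a cheapest set of new links with which all sources can be routed to $r$ confluently, within the capacities. The budget-constrained problem asks for new links of total price at most a given $B\ge0$, and a confluent flow of maximum value within the capacities, in which each $v$ supplies at most $s_v$.*

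The *exits* of a vertex $v\neq r$ are its new link and the *tree arcs* $(v,w)$ to its neighbors in $T$. A tree arc has price $0$ and the capacity of its edge. The root has a single dummy exit, a loop of price and capacity $0$. No vertex has more than $n$ exits.

**Definition 2** *A plan $X$ on $U\subseteq V$ chooses one exit $X_v$ for each $v\in U$. Its price $p(X)$ is the total price of these exits. For a plan $Z$ on $V$, the throughput $F(Z)$ is the maximum flow that can reach $r$ on the chosen exits when each $v$ supplies at most $s_v$.*

A maximum flow on the exits of a plan can be taken free of cycles. It is then confluent and uses no edge in both directions. Conversely, every confluent flow lies on a plan of no greater price, since an idle vertex can choose the free arc to its parent. Our two problems are thus to minimize $p(Z)$ subject to $F(Z)=s(V)$, and to maximize $F(Z)$ subject to $p(Z)\le B$.

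We build plans on larger and larger pieces of the tree. A *piece with top $v$* consists of $v$ and the entire subtrees of some, possibly none, of its children.

**Definition 3** *Let $X$ be a plan on a piece $U$ with top $v$. For $S\subseteq U\setminus\{r\}$, let*

$$\mathrm{cut}_X(S)=s(U\setminus S)+\text{the total capacity of the exits of } X \text{ that leave } S,$$

*where $X_v$ is not counted if it is a tree arc leading out of $U$. Define*

$$a(X)=\min_{S\ni v}\ \mathrm{cut}_X(S),\qquad b(X)=\min_{S\not\ni v}\ \mathrm{cut}_X(S),$$

*with $a(X)=\infty$ if $v=r$.*

On a single vertex $v\ne r$ we have $b(X)=s_v$, while $a(X)$ is $c_v$ if the new link is chosen and $0$ otherwise.

The max-flow min-cut theorem [5] states that in a directed network the maximum value of a source-to-sink flow equals the minimum capacity of a cut separating the source from the sink. Apply it to the exits of a plan $Z$ on $V$, with sink $r$ and an extra source joined to each $v$ by an arc of capacity $s_v$. The cut capacities are exactly the numbers $\mathrm{cut}_Z(S)$, so

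$$F(Z)=b(Z). \tag{1}$$

**Lemma 1** *Let $X$ be a plan on a piece $U$ with top $v$, and let $Y$ be a plan on the entire subtree $W$ of a child $w\notin U$ of $v$. Let $c^{\downarrow}=c_{vw}$ if $X_v$ is the tree arc $(v,w)$, and let $c^{\uparrow}=c_{vw}$ if $Y_w$ is the tree arc $(w,v)$; each is $0$ otherwise. Then*

$$\begin{aligned}
a(X\cup Y)&=a(X)+\min\{a(Y),\ b(Y)+c^{\downarrow}\},\\
b(X\cup Y)&=b(X)+\min\{b(Y),\ a(Y)+c^{\uparrow}\}.
\end{aligned}\tag{2}$$

**Proof:** The only tree edge between $U$ and $W$ is $vw$, and a chosen new link leaves $S$ exactly when its tail is in $S$. With brackets denoting indicators, this gives

$$\mathrm{cut}_{X\cup Y}(S)=\mathrm{cut}_X(S\cap U)+\mathrm{cut}_Y(S\cap W)+c^{\downarrow}[v\in S,\,w\notin S]+c^{\uparrow}[v\notin S,\,w\in S].$$

Fix which of $v$ and $w$ belong to $S$, and minimize the first two terms independently. Taking the smaller of the two results for $w$ gives (2). □

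For the rest of the paper, let $0<\epsilon\le1$ and $\lambda=1+\epsilon/(2n)$. Then $\lambda^n\le e^{\epsilon/2}\le1+\epsilon$. Each vertex contributes at most one term to a price or a cut, so $p(X)$, $b(X)$ and every finite $a(X)$ are sums of at most $n$ input numbers.

**Lemma 2** *Any list of sums of at most $n$ input numbers can be split, by sorting and one scan, into at most $N=O(n^2\epsilon^{-1}\log n)$ groups such that $x\le\lambda y$ whenever $x$ and $y$ are in the same group.*

**Proof:** Scan in increasing order, and open a new group whenever a number exceeds $\lambda$ times the first number of the current group. A positive sum lies in $[z,nz]$, where $z$ is its largest term. There are at most $4n$ such intervals, and at most $1+\log_\lambda n$ groups are opened in each. The zeros form at most one more group. □

## 3 Routing all flow at minimum cost

The algorithm keeps a partition of $V$ into pieces, and a list $L(U)$ of plans for each piece $U$. It merges the pieces one tree edge at a time.

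**Algorithm.**

Input: an instance of the network augmentation problem on a tree, and $0<\epsilon\le1$.

1. Start with the pieces $\{v\}$, and let $L(\{v\})$ contain all plans on $\{v\}$.
2. Take the tree edges $vw$, with $w$ a child of $v$, from the bottom up. Let $U$ and $W$ be the current pieces of $v$ and $w$; thus $U$ has top $v$, and $W$ is the entire subtree of $w$. Merge them as follows.
   - (a) Form all plans $X\cup Y$ with $X\in L(U)$ and $Y\in L(W)$, and evaluate them by (2).
   - (b) Discard those with $b<s(U\cup W)$, and group the prices of the rest by Lemma 2. Among plans with the same exit at $v$ and the same price group, keep one with the largest $a$. The plans kept form $L(U\cup W)$.
3. Output a cheapest plan in $L(V)$. If this list is empty, report that the instance is infeasible.

□

**Theorem 1** *This algorithm is an FPTAS for the network augmentation problem on trees of any degree, with arbitrary non-negative prices. On a feasible instance it returns a feasible plan of price at most $1+\epsilon$ times the optimum, and otherwise it reports infeasibility. The number of arithmetic operations is polynomial in $n$ and $1/\epsilon$.*

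**Proof:** Every list has at most $nN$ plans, so each of the $n-1$ merges forms and sorts at most $(nN)^2$ plans. All finite stored values are sums of at most $n$ input numbers, and so have polynomial length. This bounds the running time. By step 2(b) and (1), every plan in $L(V)$ routes all the flow.

Now suppose that the instance is feasible. Let $Z$ be an optimal plan, and let $Z_U$ be its restriction to a piece $U$ with top $v$. For every $S\subseteq U\setminus\{v\}$, equation (1) gives

$$\mathrm{cut}_{Z_U}(S)=\mathrm{cut}_Z(S)-s(V\setminus U)\ge F(Z)-s(V\setminus U)=s(U),$$

with equality for $S=\emptyset$. Hence $b(Z_U)=s(U)$.

We show by induction that each list $L(U)$ contains a plan $X$ with

$$X_v=Z_v,\qquad a(X)\ge a(Z_U),\qquad b(X)\ge b(Z_U),\qquad p(X)\le\lambda^{|U|-1}p(Z_U). \tag{3}$$

For a single vertex, take $X=Z_U$. For a merge, take $X\in L(U)$ and $Y\in L(W)$ satisfying (3). They agree with $Z$ at $v$ and $w$, so they give the same $c^{\downarrow}$ and $c^{\uparrow}$ as $Z$. The right-hand sides of (2) are non-decreasing in every argument. Therefore

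$$a(X\cup Y)\ge a(Z_{U\cup W}),\qquad b(X\cup Y)\ge b(Z_{U\cup W})=s(U\cup W).$$

Since prices add, we also have $p(X\cup Y)\le\lambda^{|U|+|W|-2}p(Z_{U\cup W})$.

In particular, $X\cup Y$ passes the test on $b$ in step 2(b). The plan kept for its exit and price group also passes that test, has at least as large an $a$, and costs at most $\lambda$ times as much. This plan satisfies (3) for $U\cup W$.

Taking $U=V$ gives a plan in $L(V)$ of price at most $\lambda^{n}p(Z)\le(1+\epsilon)p(Z)$. □

**Corollary 1** *On trees, an optimal augmentation can be found in polynomial time if the prices are polynomially bounded integers. In particular, the number of new links can be minimized in polynomial time.*

**Proof:** Take $\epsilon=1/(1+\sum_vp_v)$. The price returned exceeds the optimum by less than $1$, and both are integers. □

The resulting routing can also be realized by shortest paths, as the application in [1] requires. Take the tree of edges that carry flow, and attach each idle vertex to its parent in $T$. Give the edges of this spanning tree weight $1$ and all other edges weight $n$. It is then the unique shortest-path tree rooted at $r$.

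## 4 Maximizing throughput under a budget

In Section 3 we approximated prices and lost nothing in the cut values. We now do the opposite. This is possible because (2) contains no subtraction.

**Algorithm.**

Input: an instance of the budget-constrained problem on a tree, and $0<\epsilon\le1$.

Run the algorithm of Section 3 with two steps replaced.

- Step 2(b): Group the values $a$, and separately the values $b$, by Lemma 2. (If $v=r$, all values $a$ are infinite and form one group.) Among plans with the same exit at $v$, the same $a$-group and the same $b$-group, keep a cheapest one.
- Step 3: Among the plans in $L(V)$ of price at most $B$, output one with the largest $b$.

□

**Theorem 2** *This algorithm is an FPTAS for the budget-constrained problem on trees of any degree, where sources may be routed in part. It respects the budget and all capacities, and routes at least $1-\epsilon$ times the optimal amount. The number of arithmetic operations is polynomial in $n$ and $1/\epsilon$.*

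**Proof:** Every list has at most $nN^2$ plans, which bounds the running time as before. Let $Z$ be an optimal plan. We show by induction that for each piece $U$ with top $v$, the list $L(U)$ contains a plan $X$ with

$$X_v=Z_v,\qquad a(X)\ge\lambda^{1-|U|}a(Z_U),\qquad b(X)\ge\lambda^{1-|U|}b(Z_U),\qquad p(X)\le p(Z_U). \tag{4}$$

For a single vertex, take $X=Z_U$. For a merge, take $X\in L(U)$ and $Y\in L(W)$ satisfying (4), and put $\theta=\lambda^{2-|U|-|W|}\le1$. Every quantity on the right of (2) is at least $\theta$ times its counterpart for $Z$. The same therefore holds for $a(X\cup Y)$ and $b(X\cup Y)$. Moreover, $p(X\cup Y)\le p(Z_{U\cup W})$. The plan kept in place of $X\cup Y$ has the same exit at $v$, costs no more, and loses at most another factor $\lambda$ in each of $a$ and $b$. It satisfies (4) for $U\cup W$.

Taking $U=V$ and using (1), we find a plan in $L(V)$ of price at most $B$ and throughput at least $\lambda^{-n}F(Z)\ge(1-\epsilon)F(Z)$. □

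## 5 Conclusion and open problems

Both approximation schemes of [1] for augmenting a tree by links to its root follow from identity (2). Its monotonicity gives the minimum-cost scheme, and monotonicity together with homogeneity gives the budget-constrained scheme. We have not tried to improve the running times.

Bhatia et al. also ask for a scheme that respects the budget and the capacities when each source must be routed entirely or not at all. The throughput of a plan is then no longer a minimum cut, and the argument here does not answer that question.
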